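\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,enumitem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eS}{\mathcal{S}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\LS}{LS}

\title[How stable can a classifier be?]{How stable can a classifier be? -- The sharp limit of class stability in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Hansen measure the stability of a classification function by its class stability, the mean distance from an input to the decision boundary, and show that neural networks (NNs) can reproduce it. We determine how large it can be in high dimensions. Suppose that no class has probability greater than $1/q$. On the cube $[0,1]^d$ we find the largest class stability up to a factor $1+o(1)$, as $d,q\to\infty$ at any relative speed. For $\log q\ll d$ it is $1/(2\pi\sqrt{\log q})$, and NNs with one hidden layer attain it. For $\log q\gg d$ it is $1/\sqrt2$ times the value for a ball of volume $1/q$. A one-dimensional variational problem gives the answer in between. For general log-concave data we prove a bound in terms of the log-Sobolev constant, which is sharp for independent, identically distributed coordinates when $\log q\ll d$. In all these sharp cases the margins of an asymptotically optimal classifier are exponentially distributed in the limit. Finally, for Gaussian data and large $q$, the regular simplex is not the most stable balanced classifier, although it has the smallest decision boundary.
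\end{abstract}

\maketitle

\section{Introduction}

Adversarial examples \cite{Szegedy} show that the label produced by a trained NN can often be changed by a very small perturbation. To quantify this for discontinuous targets, Liu and Hansen \cite{LH} introduced the \emph{class stability}, the average distance to the decision boundary. They proved that on a compact set some NN approximates any given classification function with almost no loss of class stability. The ceiling on the stability of NNs is therefore set by the geometry of partitions.

Two observations in \cite{LH} bear on this ceiling. Unbalanced classes increase the class stability, so the sizes of the classes must be constrained. Shape also matters: a ball is more stable than a cube of the same volume, by a factor that diverges with the dimension. But the classes have to fill the input domain together, and balls cannot do so. We are led to the following question.
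\begin{quote}
\emph{How stable can a classifier with many classes be, and which neural networks reach the limit?}
\end{quote}

The standard upper bounds \cite{FFF,Shafahi} apply an isoperimetric inequality to one class at a time. They ignore the competition between classes and do not give the correct constant. We answer the question to first order for the Euclidean norm. The competition costs exactly a factor $\sqrt2$, and the remaining constant is determined by a trade-off between entropy and Fisher information. The upper bound comes from running one random attack per class, with all attacks driven by the same Brownian motion. The matching classifiers are random networks.

\section{Main result}

Let $\mu$ be a log-concave probability measure on $\R^d$. Write $h_f(x)$ for the distance from $x$ to the decision boundary of $f$, and $\eS_\mu(f)=\int h_f\,d\mu$ for the class stability. Call $f$ \emph{$q$-fine} if each of its classes has measure at most $1/q$, and put
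\[
\eS^*(\mu,q)=\sup\{\eS_\mu(f): f\text{ is $q$-fine}\}.
\]
Full definitions are in Section \ref{sec:def}. Limits are taken along arbitrary sequences. Everything not declared fixed, including $d$, $\mu$ and $f$, may vary along the sequence.

\begin{theorem}[Stability limit for log-concave data]\label{thm:lsi}
Let $\mu$ be log-concave with log-Sobolev constant $C<\infty$. Let $q\to\infty$ and put $\lambda=2\sqrt{(\log q)/C}$.
\begin{enumerate}
\item All $q$-fine classification functions $f$ satisfy
\begin{equation}\label{eq:law}
\limsup\mu(\lambda h_f>s)\le e^{-s}\quad\text{for every fixed }s>0,
\qquad \limsup\lambda\,\eS_\mu(f)\le1 .
\end{equation}
If $\lambda\eS_\mu(f)\to1$, then the law of $\lambda h_f$ converges to the standard exponential law.
\item If $\mu=\nu^{\otimes d}$ for a fixed $\nu$ on $\R$, and $\log q=o(d)$, then $\lambda\eS^*(\mu,q)\to1$. The limit is attained by NNs with one hidden layer of width $d$.
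\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation of Theorem \ref{thm:lsi}]
Part (1) is uniform in the dimension and applies to every architecture and training method. Its proof also bounds robust accuracy. If the ground truth is $q$-fine, then no classifier is correct and constant within radius $s/\lambda$ on more than a fraction $e^{-s}+o(1)$ of the inputs. By part (2), the log-Sobolev constant is the right parameter for each individual $\nu$.
\end{remark}

The second theorem treats the cube, the usual domain for images, with no relation assumed between $d$ and $q$. For a probability density $\rho$ on $[0,1]$ let $\Ent(\rho)=\int\rho\log\rho$ and $I(\rho)=4\int((\sqrt\rho)')^2$. For $R\ge0$ define
\begin{equation}\label{eq:J}
J(R)=\inf\bigl\{\E I(\rho):\ \rho\text{ a random density on }[0,1],\ \E\rho\equiv1,\ \E\Ent(\rho)\ge R\bigr\}.
\end{equation}

\begin{theorem}[The largest class stability on the cube]\label{thm:cube}
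Let $\mu$ be Lebesgue measure on $[0,1]^d$, and let $d\to\infty$ and $q\to\infty$. Then
\[
\eS^*(\mu,q)=\frac{1+o(1)}{\lambda},\qquad \lambda=\sqrt{2d\,J\Bigl(\frac{\log q}{d}\Bigr)},
\]
and the conclusions of Theorem \ref{thm:lsi}(1) hold with this $\lambda$. Moreover, $J(R)\sim2\pi^2R$ as $R\to0$ and $J(R)\sim2\pi e^{1+2R}$ as $R\to\infty$. Thus
\begin{equation}\label{eq:two}
\eS^*(\mu,q)\sim\frac1{2\pi\sqrt{\log q}}\ \text{ if }\frac{\log q}d\to0,
\qquad
\eS^*(\mu,q)\sim\frac{q^{-1/d}}{2\sqrt{\pi ed}}\ \text{ if }\frac{\log q}d\to\infty .
\end{equation}
The first value is attained by NNs with one hidden layer of width $d$, and the second by affine maps.
\end{theorem}

\begin{remark}[Interpretation of Theorem \ref{thm:cube}]
The second value in \eqref{eq:two} is $1/\sqrt2$ times the value for a ball of volume $1/q$ (Example \ref{ex:ball}). This completes the comparison of balls and cubes in \cite{LH}: a space-filling partition can retain exactly this fraction of the stability of the ball.

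There is also a consequence for Kelvin's problem with convex cells. The inner $r$-collar of a convex cell has volume at most $r$ times its surface area. Letting $s\downarrow0$ in \eqref{eq:law} shows that, in this regime, $q$ convex cells of equal volume filling the cube have mean surface area at least $\sqrt2-o(1)$ times that of the ball.
\end{remark}

\begin{remark}[Exactly balanced classes]
The asymptotic values of $\eS^*$ are unchanged if we require exactly $q$ classes of measure $1/q$. Take an asymptotically optimal $qM$-fine function, where $M\to\infty$ so slowly that $\lambda$ changes by a factor $1+o(1)$. Pack its classes in order into $q$ bins of measure $1/q$. This cuts classes of total measure at most $1/M$, and $h_f$ does not decrease elsewhere. The loss is $o(1/\lambda)$, since the proofs show that $\lambda h_f$ is bounded in $L^2(\mu)$.
\end{remark}

For Gaussian data one might hope for an exact answer. The natural candidate is the \emph{simplex classifier}, which selects the nearest vertex of a centred regular simplex. This geometry is observed in trained networks \cite{PHD}, and it minimises the Gaussian area of the decision boundary \cite{MN}. It is optimal to first order, but it is not the maximiser.

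\begin{theorem}[The simplex is not the most stable]\label{thm:simplex}
Let $\gamma$ be the standard Gaussian measure on $\R^{q-1}$. For all sufficiently large $q$, some classification function with $q$ classes of measure $1/q$ has strictly larger class stability than the simplex classifier with $q$ classes.
\end{theorem}

\subsection{What remains open}
Theorems \ref{thm:lsi} and \ref{thm:cube} are first-order statements about Euclidean perturbations. We do not determine the exact maximiser for a given $q$, or the limit for other $\ell^p$ norms. We also do not address the question in \cite{LH} of computing stable networks for a prescribed target.

\subsection{Related work}
\begin{itemize}[leftmargin=12pt]
\item[] \textbf{\emph{Limits of stability:}} Concentration of measure was used to explain adversarial examples by A.~Fawzi, H.~Fawzi and O.~Fawzi \cite{FFF}, A.~Shafahi et al.\ \cite{Shafahi} and S.~Mahloujifar et al.\ \cite{MDM}. The closest statement is \cite[Theorem 4]{FFF}. For $q$ balanced Gaussian classes, its class-by-class bound evaluates to $(1+o(1))/\sqrt{2\log q}$. Transferred to the cube by the usual contraction, it becomes $(1+o(1))/(2\sqrt{\pi\log q})$. These exceed the true values by factors $\sqrt2$ and $\sqrt\pi$. J.~von Berg et al.\ \cite{vB} relate class stability to the number of parameters, following S.~Bubeck and M.~Sellke \cite{BS}.

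\item[] \textbf{\emph{Optimal partitions:}} E.~Milman and J.~Neeman \cite{MN} solved the Gaussian multi-bubble problem. See \cite{LG} for recent extensions to other spaces. These theorems concern boundary area, that is, infinitesimal perturbations, whereas class stability involves all radii. N.~Gozlan and R.~Herry \cite{GH} prove concentration inequalities for several sets, with non-sharp constants. G.~Kindler et al.\ \cite{KORW} constructed tilings whose surface area is within a constant factor of that of the ball.

\item[] \textbf{\emph{Methods:}} Our attack uses a small multiple of F\"ollmer's drift, in the spirit of J.~Lehec \cite{Lehec} and R.~Eldan and J.~Lee \cite{EL}. Combining a log-Sobolev inequality with a gradient bound for a smoothed indicator goes back to M.~Ledoux \cite{Ledoux}. The function $J$ is related to the nonlinear log-Sobolev inequalities of \cite{PS}. Our random classifiers use exponential clocks \cite{BNS}, in the Poisson form of C.~T.~Li and A.~El Gamal \cite{LEG}.
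\end{itemize}

\section{Examples of stable and unstable partitions}

\begin{example}[Cubes and balls]\label{ex:ball}
By the formulas in \cite{LH}, the mean distance to the boundary in a cube of volume $1/q$ is $q^{-1/d}/(2d+2)$. In a ball of that volume it is $(1+o(1))q^{-1/d}/\sqrt{2\pi ed}$. Cubical cells thus fall short of the second value in \eqref{eq:two} by a factor of order $\sqrt d$.
\end{example}

\begin{example}[The factor $\sqrt2$]\label{ex:simplex}
After adding one irrelevant direction, the simplex classifier is $x\mapsto\arg\max_i x_i$ on $\R^q$. Its distance to the decision boundary is $(x_{(1)}-x_{(2)})/\sqrt2$, where $x_{(1)}\ge x_{(2)}\ge\cdots$ are the ordered coordinates. Let $X$ be standard Gaussian and $t=\sqrt{2\log q}$. Then $X_{(1)}/t\to1$ in probability, and $t(X_{(1)}-X_{(2)})$ converges in law to a standard exponential variable \cite{LLR}. Inside a half-space of measure $1/q$, the distance to the boundary has the same limit law as this gap. The division by $\sqrt2$ arises because an attacker can lower one score and raise another at the same time.
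\end{example}

\section{Definitions}\label{sec:def}

Throughout, $\mu$ is a probability measure on $\R^d$ with density $e^{-V}$, where $V:\R^d\to\R\cup\{\infty\}$ is convex. Its support $\M$ is convex. We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure and $\Phi$ for the normal distribution function. We always assume $q\ge2$.

\begin{definition}[Class stability]
A classification function is a Borel map $f$ from $\M$ to a finite set. Its classes are $\Omega_i=f^{-1}(i)$, and
\[
h_f(x)=\inf\{|x-z|:z\in\M,\ f(z)\ne f(x)\},\qquad \eS_\mu(f)=\int h_f\,d\mu .
\]
\end{definition}

\begin{remark}[The boundary of the domain]
In \cite{LH} the exterior of $\M$ receives a label of its own, which replaces $h_f$ by $\min(h_f,\dist(\cdot,\partial\M))$. On the cube this caps the class stability at $1/(2d+2)$ whatever the labels are, so we count only changes of label inside $\M$. Our upper bounds hold under either convention. So does the second formula in \eqref{eq:two} when $q^{1/d}/\sqrt d\to\infty$, because then $\mu(\dist(\cdot,\partial\M)\le s/\lambda)\le2ds/\lambda\to0$.
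\end{remark}

\begin{definition}[Attainment by networks]
A NN with one hidden layer of width $d$ is a map $\psi=W_2\circ\sigma\circ W_1$, where $W_1:\R^d\to\R^d$ and $W_2:\R^d\to\R^N$ are affine and a continuous activation $\sigma$ acts componentwise. The limit is \emph{attained} by maps $\psi$ of a given type if there are $q$-fine $f$ with $\lambda\eS_\mu(f)\to1$ that arise from $\arg\max_k\psi_k$ by subdividing classes of total measure $o(1)$. The activation is part of the construction.
\end{definition}

\begin{definition}[Log-Sobolev inequality]
For $g\ge0$ let $\Ent_\mu(g)=\int g\log(g/\int g\,d\mu)\,d\mu$. Given $C>0$ and a bounded function $D$ on $\M$, we say that $\mu$ satisfies $\LS(C,D)$ if
\[
\Ent_\mu(g^2)\le2C\int|\nabla g|^2\,d\mu+\int Dg^2\,d\mu
\]
for all bounded Lipschitz $g$. The log-Sobolev constant is the least $C$ for which $\LS(C,0)$ holds.
\end{definition}

We use the following standard facts; see \cite[Chapters 5 and 6]{BGL}. The log-Sobolev constant of $N(0,\tau\,\mathrm{Id})$ is $\tau$, and that of the uniform measure on $[0,1]$ is $\pi^{-2}$. For Lebesgue measure on $\R$, every $C>0$ and every compactly supported Lipschitz $g$,
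\begin{equation}\label{eq:stam}
\Ent_{dx}(g^2)\le2C\int g'^2-\tfrac12\log(2\pi e^2C)\int g^2 .
\end{equation}
By tensorisation of entropy, if $\nu$ satisfies $\LS(C,\varphi)$, then $\nu^{\otimes d}$ satisfies $\LS(C,D)$ with $D(x)=\sum_k\varphi(x_k)$.

\begin{lemma}\label{lem:basic}
Let $f$ be $q$-fine.
\begin{enumerate}
\item The sets $\Omega_i\cap\{h_f>r\}$ are at mutual distance at least $2r$.
\item If $\LS(C,D)$ holds with a constant $D<\log q$, then $\int h_f^2\,d\mu\le2C/(\log q-D)$.
\item If $\lambda^2\int h_f^2\,d\mu=O(1)$, then the first inequality in \eqref{eq:law} implies the other conclusions of Theorem \ref{thm:lsi}(1).
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The midpoint of two points with different labels lies in $\M$, and its label differs from that of at least one of them.

(2) The function $h_f1_{\Omega_i}=\dist(\cdot,\M\setminus\Omega_i)$ is $1$-Lipschitz on $\M$. Let $g$ be its minimum with $n$. Jensen's inequality gives $\Ent_\mu(g^2)\ge\log q\int g^2d\mu$, and $\nabla g=0$ almost everywhere off $\Omega_i$. Hence $(\log q-D)\int g^2d\mu\le2C\mu(\Omega_i)$. Let $n\to\infty$ and sum over $i$.

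(3) The variables $\lambda h_f$ are uniformly integrable, and every subsequential limit law is stochastically dominated by the standard exponential law. Such a law has mean at most $1$, with equality only if it is the exponential law.
\end{proof}

\section{Proof of Theorem \ref{thm:lsi}}

We prove three propositions. The first isolates the competition between classes in Gaussian space. The second transfers it to $\mu$ by conditioning on a noisy observation of the input. The third constructs stable classifiers.

\begin{proposition}[Many small separated sets]\label{prop:gauss}
Fix $s>0$. Let $A_1,\dots,A_N\subset\R^n$ be Borel sets with $\gamma(A_i)\le e^{-L}$, at mutual distance at least $s/\sqrt L$. Then $\sum_i\gamma(A_i)\le e^{-s}+o(1)$ as $L\to\infty$, uniformly in $n$, $N$ and the sets.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$. All error terms depend only on $s,\delta,L$. By merging sets and discarding a remainder of measure less than $e^{-L}$, we may assume that $e^{-L}\le\gamma(A_i)\le2e^{-L}$. Put
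\[
\Theta=2(1+\delta)L,\quad\theta=s/\Theta,\quad\beta=1-2\theta,\quad
\ell_i=-\log(2\gamma(A_i)),\quad z_i=e^{-\beta\ell_i}.
\]
Since $L-\log4\le\ell_i\le L$,
\begin{equation}\label{eq:z}
z_i=2\gamma(A_i)e^{2\theta\ell_i}=(2+o(1))e^{s/(1+\delta)}\gamma(A_i),\qquad\sum_iz_i\le2e^s .
\end{equation}

\emph{Step 1: one attack per set.} Let $B$ be a standard Brownian motion in $\R^n$. For $t<1$ the function $u_i(t,x)=\Prob(x+B_1-B_t\in A_i)$ is smooth and positive, and $\partial_tu_i+\frac12\Delta u_i=0$. Using the same $B$ for every $i$, solve
\[
dX^i_t=dB_t+\theta a_i(t)\,dt,\qquad X^i_0=0,\qquad a_i(t)=1_{\{t<T_i\}}\nabla\log u_i(t,X^i_t).
\]
Here $T_i$ is the first time at which $M_i(t):=u_i(t,X^i_t)$ reaches $1/2$ or $\int_0^t|a_i|^2$ reaches $\Theta$. We set $T_i=1$ if neither happens before time $1$. The drift is locally Lipschitz before $T_i$ and $|X^i-B|\le\theta\sqrt\Theta$, so there is a strong solution on $[0,1]$. By It\^o's formula, up to time $T_i$,
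\begin{equation}\label{eq:ito}
\log(2M_i(t))=-\ell_i+\int_0^ta_i\cdot dB-\frac\beta2\int_0^t|a_i|^2 .
\end{equation}
The drift has bounded energy, so by Girsanov's theorem the law of $X^i$ is equivalent to Wiener measure. Hence $M_i(t)\to1_{A_i}(X^i_1)\in\{0,1\}$ almost surely as $t\to1$. On $\{T_i=1\}$, \eqref{eq:ito} would give a limit in $(0,1/2]$. Therefore $T_i<1$ almost surely.

\emph{Step 2: the probability of success.} Let $F_i=\{M_i(T_i)=1/2\}$ and $G_i=F_i\cap\{X^i_1\in A_i\}$. There is no drift after $T_i$, so $\Prob(G_i)=\Prob(F_i)/2$. Change time in \eqref{eq:ito} to $\int_0^t|a_i|^2$. By the Dambis--Dubins--Schwarz theorem \cite{RY}, $\Prob(F_i)$ is the probability that a real Brownian motion with drift $-\beta/2$ reaches $\ell_i$ by time $\Theta$. The first passage formula gives
\[
\Prob(F_i)=\Phi\Bigl(\frac{-\ell_i-\beta\Theta/2}{\sqrt\Theta}\Bigr)+z_i\,\Phi\Bigl(\frac{\beta\Theta/2-\ell_i}{\sqrt\Theta}\Bigr)
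\ge z_i\,\Phi\Bigl(\frac{\delta L-s}{\sqrt\Theta}\Bigr)=(1-o(1))z_i .
\]

\emph{Step 3: two attacks rarely succeed together.} Let $i\ne j$ and $Q=\int_0^1a_i\cdot a_j$. On $G_i\cap G_j$, separation and the Cauchy--Schwarz inequality give
\[
2(1+\delta)\theta^2\Theta=\frac{s^2}L\le|X^i_1-X^j_1|^2\le\theta^2\int_0^1|a_i-a_j|^2\le\theta^2(2\Theta-2Q).
\]
So $Q\le-\delta\Theta$ on this event. The stochastic exponential
\[
\exp\Bigl(\beta\int_0^1(a_i+a_j)\cdot dB-\frac{\beta^2}2\int_0^1|a_i+a_j|^2\Bigr)
\]
has mean $1$. By \eqref{eq:ito} it equals $e^{-\beta^2Q}/(z_iz_j)$ on $F_i\cap F_j$. Markov's inequality yields
\[
\Prob(G_i\cap G_j)\le z_iz_je^{-\beta^2\delta\Theta}.
\]

Combining Steps 2 and 3 with \eqref{eq:z}, we obtain
\[
1\ge\sum_i\Prob(G_i)-\sum_{i<j}\Prob(G_i\cap G_j)\ge(1-o(1))e^{s/(1+\delta)}\sum_i\gamma(A_i)-2e^{2s-\beta^2\delta\Theta}.
\]
Let $L\to\infty$ and then $\delta\to0$.
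\end{proof}

The transfer to $\mu$ relies on the following theorem.

\begin{theorem}[L.~Caffarelli \cite{Caffarelli}; see also \cite{FGP}]\label{thm:caff}
Let $V:\R^d\to\R\cup\{\infty\}$ be convex. A probability measure with density proportional to $e^{-V(x)-|x-y|^2/(2\tau)}$ is the image of $\gamma$ under a $\sqrt\tau$-Lipschitz map.
\end{theorem}

\begin{proposition}[Upper bound]\label{prop:upper}
Let $\mu$ satisfy $\LS(C,D)$, where $D$ is $K$-Lipschitz. Suppose that
\[
L\to\infty,\qquad CK^2=O(L),\qquad\mu(D>\log q-L)\to0,
\]
and put $\lambda=2\sqrt{L/C}$. Fix $s>0$. If finitely many Borel sets $A_i\subset\M$ satisfy $\mu(A_i)\le1/q$ and are at mutual distance at least $2s/\lambda$, then $\limsup\sum_i\mu(A_i)\le e^{-s}$.
\end{proposition}

\begin{proof}
After removing a set of measure $o(1)$, we may assume that $D\le\log q-L$ on every $A_i$ and that $\mu(A_i)>0$. Let $\tau=C/\sqrt L$ and $Y=X+\sqrt\tau Z$, where $X\sim\mu$ and $Z\sim\gamma$ are independent. The conditional law $\mu_y$ of $X$ given $Y=y$ is the measure in Theorem \ref{thm:caff}. We first show that each $A_i$ typically has very small conditional measure.

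By Gaussian concentration, $\int e^{t(F-\E_{\mu_y}F)}d\mu_y\le e^{\tau t^2/2}$ for $1$-Lipschitz $F$ and $t\in\R$. Restricting the integral to a set $A$, applying Jensen's inequality and optimising over $t$ gives
\[
\bigl|\E_{\mu_y}[F\mid A]-\E_{\mu_y}F\bigr|\le\sqrt{2\tau\log(1/\mu_y(A))}.
\]
Fix $A=A_i$, and put $u(y)=\mu_y(A)$ and $w=\log(1/u)$. Differentiation gives $\nabla\log u=\tau^{-1}(\E_{\mu_y}[X\mid A]-\E_{\mu_y}X)$. Applying the last display to linear functions and to $D$, we get
\begin{equation}\label{eq:grad}
|\nabla\log u|^2\le\frac{2w}\tau,\qquad
\E_{\mu_y}D\le\log q-L+K\sqrt{2\tau w}\le\log q-L+\frac{K^2\tau}2+w .
\end{equation}

For bounded Lipschitz $g$ let $G(x)^2=\E g(x+\sqrt\tau Z)^2$, so that $|\nabla G(x)|^2\le\E|\nabla g(x+\sqrt\tau Z)|^2$. The entropy of $g(Y)^2$ is its mean conditional entropy given $X$, plus $\Ent_\mu(G^2)$. The Gaussian log-Sobolev inequality and $\LS(C,D)$ therefore imply
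\begin{equation}\label{eq:conv}
\Ent(g(Y)^2)\le2(C+\tau)\E|\nabla g(Y)|^2+\E[g(Y)^2D(X)].
\end{equation}
Take $g=u^{\alpha/2}$ with $\alpha\ge1$, which is Lipschitz by \eqref{eq:grad}. Let $N(\alpha)=\E u(Y)^\alpha$. Then $N\le N(1)=\mu(A)\le1/q$ and $-N'=\E[u^\alpha w]$. The left side of \eqref{eq:conv} is $\alpha N'-N\log N\ge\alpha N'+N\log q$. Inserting \eqref{eq:grad} on the right and using $C/\tau=\sqrt L$, we find
\[
\Bigl(L-\frac{K^2\tau}2\Bigr)N\le\bigl(\alpha+1+\alpha^2(\sqrt L+1)\bigr)(-N')\le\alpha^2(\sqrt L+3)(-N').
\]
Put $m=(L-K^2\tau/2)/(\sqrt L+3)$. Since $K^2\tau=O(\sqrt L)$, we have $m\sim\sqrt L$. Integration gives $N(\alpha)\le\mu(A)e^{-m(\alpha-1)/\alpha}$. Fix $\delta>0$ and let $L'=m/(1+\delta)^2$. Then
\begin{equation}\label{eq:small}
\E\bigl[u(Y)1_{\{u(Y)>e^{-L'}\}}\bigr]\le e^{\delta L'}N(1+\delta)\le\mu(A)e^{-\delta^2L'}.
\end{equation}

Now fix $y$, and pull back those $A_i$ with $\mu_y(A_i)\le e^{-L'}$ by the map of Theorem \ref{thm:caff}. For large $L$ the preimages are at mutual distance at least
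\[
\frac{2s}{\lambda\sqrt\tau}=\frac s{L^{1/4}}\ge\frac{s}{(1+2\delta)\sqrt{L'}} .
\]
By Proposition \ref{prop:gauss}, their total Gaussian measure is at most $e^{-s/(1+2\delta)}+o(1)$, uniformly in $y$. The other sets are controlled by \eqref{eq:small}. Hence
\[
\sum_i\mu(A_i)=\E\sum_i\mu_Y(A_i)\le e^{-s/(1+2\delta)}+o(1)+e^{-\delta^2L'} .
\]
As $\delta$ is arbitrary, the proposition follows.
\end{proof}

For the construction, let $\omega$ be a $\sigma$-finite measure on a standard Borel space of parameters $u$. Let $\rho_u:\R^d\to(0,\infty)$ be smooth functions, measurable in $u$, with
\[
\int\rho_u(x)\,d\omega(u)=1\ \text{ for all }x,\qquad\int\rho_u\,d\mu\le1\ \text{ for all }u .
\]
Let $X\sim\mu$. Given $X=x$, let $U,U'$ be independent with law $\omega_x(du)=\rho_u(x)\omega(du)$. Put
\[
\Gamma=|\nabla\log\rho_U(X)-\nabla\log\rho_{U'}(X)|,\qquad H=\sup_{u,x}\|\nabla^2\log\rho_u(x)\|_{\mathrm{op}} .
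\]

\begin{proposition}[Lower bound]\label{prop:lower}
Suppose that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Prob(\rho_U(X)<2q)\to0$;
\item $H=o(\lambda^2)$, and $\limsup\E e^{s\Gamma/\lambda}\le e^s$ for every fixed $s>0$.
\end{enumerate}
Then there are $q$-fine $f$ with $\liminf\lambda\eS_\mu(f)\ge1$. They arise from classifiers $\arg\max_k(\log\rho_{u_k}+b_k)$, with finitely many $k$, by subdividing classes of total measure $o(1)$.
\end{proposition}

\begin{proof}
Let $(u_k,t_k)$ be a Poisson process with intensity $\omega(du)\,dt$, $t>0$. The \emph{winner} at $x$ is the index minimising $\xi_k=t_k/\rho_{u_k}(x)$. For fixed $x$, the points $(u_k,\xi_k)$ form a Poisson process with intensity $\omega_x(du)\,d\xi$. So the winner exists and is unique almost surely, and its parameter has law $\omega_x$. Let $h(x)$ be the supremum of the radii of balls around $x$ on which it remains the unique winner, with $h(x)=0$ if there are none.

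Write $a_u=\nabla\log\rho_u(x)$. By Taylor's theorem, a point $(u,\xi)$ wins throughout the ball of radius $r$ if every other point $(u',\xi')$ satisfies $\xi'>\xi\exp(r|a_u-a_{u'}|+Hr^2)$. At most one point has this property. With $m(x,u)=\int\exp(r|a_u-a_{u'}|+Hr^2)\,\omega_x(du')$, Mecke's formula \cite[Theorem 4.1]{LP} gives
\[
\Prob(h(x)\ge r)\ge\int\!\!\int_0^\infty e^{-\xi m(x,u)}\,d\xi\,\omega_x(du)=\int\frac{\omega_x(du)}{m(x,u)} .
\]
By Jensen's inequality, $\E\mu(h\ge r)\ge e^{-Hr^2}/\E e^{r\Gamma}$. Take $r=s/\lambda$ and integrate over $0<s<T$, with $T$ fixed. Then (b) and Fatou's lemma give
\[
\E\int\min(\lambda h,T)\,d\mu\ge1-e^{-T}-o(1).
\]

Call $x$ \emph{bad} if its winner $k$ has $\rho_{u_k}(x)<2q$. By (a), the bad points have expected measure $o(1)$. Since the last integral is at most $T$, there is a realisation in which it is at least $1-e^{-T}-o(1)$ and the bad points have measure $o(1)$. Keep finitely many indices, enough to retain the winner outside a set of measure $o(1)$, and declare that set bad too. Let $f_0$ be the resulting classifier, with $b_k=-\log t_k$. Then $h_{f_0}\ge h$ at the good points.

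By Markov's inequality, $\mu(\rho_{u_k}\ge2q)\le1/(2q)$. So at least half of the measure of any class larger than $1/q$ is bad, and these classes have total measure $o(1)$. Subdivide them to obtain a $q$-fine $f$. This does not change the distance to the decision boundary in the other classes. Hence $\lambda\eS_\mu(f)\ge1-e^{-T}-o(1)$. Finally let $T\to\infty$ sufficiently slowly.
\end{proof}

\begin{lemma}[Product scores]\label{lem:prod}
Let $\mu=\nu^{\otimes d}$. Let $\rho$ be a random smooth positive function on $\R$ with $\E\rho\equiv1$ and $\int\rho\,d\nu=1$, such that $\log\rho$ and its first two derivatives are bounded by a fixed constant. Let $\omega$ be the law of $d$ independent copies $\rho^{(1)},\dots,\rho^{(d)}$, and let $\rho_u(x)=\prod_j\rho^{(j)}(x_j)$. If
\[
\lambda^2:=2d\,\E\int\frac{\rho'^2}{\rho}\,d\nu\to\infty,
\]
then condition \textup{(b)} holds. Also, $\log\rho_U(X)$ is a sum of $d$ independent, identically distributed terms with mean $\E\Ent_\nu(\rho)$.
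\end{lemma}

\begin{proof}
The joint law of $(X,U,U')$ is a product over the coordinates, which gives the last assertion. The Hessians are diagonal, so $H=O(1)$. Given $X=x$, the $j$th coordinate of $\nabla\log\rho_U(x)$ has mean $\E\rho'(x_j)=0$. Hence $\E\Gamma^2=\lambda^2$. Moreover $\Gamma^2=\sum_jW_j$, with $W_j\ge0$ independent and uniformly bounded. Since $\Gamma/\lambda\le(1+\Gamma^2/\lambda^2)/2$,
\[
\E e^{s\Gamma/\lambda}\le e^{s/2}\prod_j\Bigl(1+(1+o(1))\frac{s\,\E W_j}{2\lambda^2}\Bigr)\le e^{s+o(1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
Part (1) follows from Lemma \ref{lem:basic} and Proposition \ref{prop:upper}, with $D=0$ and $L=\log q$.

For part (2), tensorisation shows that $C$ is also the log-Sobolev constant of $\nu$. Fix $\epsilon>0$. By cutting off and mollifying a nearly extremal function, and adding a small constant to its square, we find a smooth positive $\rho_1$, constant outside a compact set, with
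\[
\int\rho_1\,d\nu=1,\qquad e_1:=\Ent_\nu(\rho_1)>0,\qquad\int\frac{\rho_1'^2}{\rho_1}\,d\nu\le(1+\epsilon)\frac{2e_1}C .
\]
Put $\eta=(1+\epsilon)\log q/(de_1)$, which tends to $0$, and $\rho_0=(1-\eta\rho_1)/(1-\eta)$. Then $\log\rho_0$ and its first two derivatives are $O(\eta)$. Apply Lemma \ref{lem:prod} to the function $\rho$ that equals $\rho_1$ with probability $\eta$ and $\rho_0$ otherwise.

The variable $\log\rho_U(X)$ has mean at least $d\eta e_1=(1+\epsilon)\log q$ and variance $O(d\eta)=O(\log q)$. So (a) holds by Chebyshev's inequality. Condition (b) holds with a parameter $\lambda_\epsilon\to\infty$ satisfying
\[
\lambda_\epsilon^2=2d\Bigl(\eta\int\frac{\rho_1'^2}{\rho_1}\,d\nu+O(\eta^2)\Bigr)\le\bigl((1+\epsilon)^2+o(1)\bigr)\frac{4\log q}C .
\]
Apply Proposition \ref{prop:lower}, and let $\epsilon\to0$ sufficiently slowly.

It remains to identify the network. Subtract the common term $\sum_j\log\rho_0(x_j)$ from all scores. Each score becomes a constant plus a sum of $\sigma(x_j)$ over a subset of the coordinates, where $\sigma=\log(\rho_1/\rho_0)$. This is a NN with one hidden layer of width $d$.
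\end{proof}

\section{Proof of Theorem \ref{thm:cube}}

We first record some properties of the function $J$ in \eqref{eq:J}. It is finite, as one sees by shifting a narrow smooth bump uniformly modulo $1$. It is convex, because random densities can be mixed. Also $J(0)=0$, and $J(R)\ge2\pi^2R$ by the log-Sobolev inequality on $[0,1]$. In particular, $J$ is continuous on $(0,\infty)$ and its subgradients there are positive. Every density on $[0,1]$ with $I(\rho)<\infty$ satisfies $\sup\rho\le1+\int|\rho'|\le1+\sqrt{I(\rho)}$, and so
\begin{equation}\label{eq:crude}
\Ent(\rho)\le\log\bigl(1+\sqrt{I(\rho)}\bigr).
\end{equation}

\begin{lemma}[Duality]\label{lem:dual}
Let $R>0$, let $2/C$ be a subgradient of $J$ at $R$, and put $\kappa=R-\frac C2J(R)$. For each $\epsilon>0$, the uniform measure on $[0,1]$ satisfies $\LS(C,\varphi)$ for some Lipschitz $\varphi$ with $\int_0^1\varphi<\kappa+\epsilon$.
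\end{lemma}

\begin{proof}
On the weakly compact space of probability measures on $[0,1]$, let $F(\rho)=\Ent(\rho)-\frac C2I(\rho)$. We set $F=-\infty$ unless the measure has a density with $\sqrt\rho\in H^1$. By \eqref{eq:crude}, $F\le c-\frac C4I$ for a constant $c$. On a superlevel set of $F$ the functions $\sqrt\rho$ are thus bounded in $H^1$. There, weak convergence implies uniform convergence, $\Ent$ is continuous and $I$ is lower semicontinuous. Hence $F$ is upper semicontinuous and bounded above.

The laws of random probability measures also form a compact set. It follows that
\[
\mathcal K=\{(\E\rho,t):\ \rho\text{ a random probability measure},\ t\in\R,\ t\le\E F(\rho)\}
\]
is closed and convex. If $\E\rho\equiv1$ and $\E F(\rho)>-\infty$, then $R'=\E\Ent(\rho)$ is finite and $\E F(\rho)\le R'-\frac C2J(R')\le\kappa$. Thus $(1,\kappa+\epsilon)\notin\mathcal K$, where $1$ denotes the uniform density. On the other hand $(1,0)\in\mathcal K$.

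Strictly separate $(1,\kappa+\epsilon)$ from $\mathcal K$ by the Hahn--Banach theorem. Comparison with $(1,0)$ shows that the separating hyperplane is the graph of an affine function lying above $\mathcal K$. This gives a continuous $\varphi$ with $F(\rho)\le\int\varphi\rho$ for all $\rho$, and $\int\varphi<\kappa+\epsilon$. A sufficiently close Lipschitz majorant of $\varphi$ has the same properties. Taking $\rho=g^2/\int g^2$ yields $\LS(C,\varphi)$.
\end{proof}

\begin{lemma}[Large rates]\label{lem:large}
For $R\ge2$, the uniform measure on $[0,1]$ satisfies $\LS(e^{2-2R},R-1)$. It also satisfies $\LS(C,\varphi)$ with
\[
C=\frac{e^{-2R}}{2\pi e},\qquad\varphi(x)=R-\frac12+\bigl(2-e^R\min(x,1-x)\bigr)_+ .
\]
\end{lemma}

\begin{proof}
Since $\log t\le R-2+te^{1-R}$, \eqref{eq:crude} gives
\[
\Ent(\rho)\le R-2+e^{1-R}+e^{1-R}\sqrt{I(\rho)}\le R-1+\tfrac12e^{2-2R}I(\rho).
\]
This is the first assertion.

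For the second, use sines and cosines to choose Lipschitz functions with $\chi_0^2+\chi_1^2+\chi_2^2=1$ on $[0,1]$, as follows. The function $\chi_0$ vanishes at both endpoints. The functions $\chi_1$ and $\chi_2$ are supported within distance $e^{-R}$ of $0$ and $1$ respectively. Finally, $\sum_j\chi_j'^2\le\pi^2e^{2R}/4$. Entropy is convex and homogeneous, hence subadditive, so
\[
\Ent_{dx}(g^2)\le\sum_j\Ent_{dx}(\chi_j^2g^2),\qquad\text{while}\qquad\sum_j((\chi_jg)')^2=g'^2+g^2\sum_j\chi_j'^2 .
\]
Apply \eqref{eq:stam} to $\chi_0g$, noting that $-\frac12\log(2\pi e^2C)=R-\frac12$. Apply it also to the even reflections of $\chi_1g$ and $\chi_2g$ about the endpoints, which increases this constant by $\log2$. We obtain the claimed inequality with $R-\frac12$ in place of $\varphi$, plus an extra potential supported within $e^{-R}$ of the endpoints. The extra potential is at most $\log2+\pi/(4e)<1$, so it is covered by the last term of $\varphi$.
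\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
By passing to subsequences, we may assume that $(\log q)/d$ converges in $[0,\infty]$. In Cases 1 and 3 we work with the explicit values in \eqref{eq:two}. They are identified with $J$ at the end.

\emph{Case 1: $(\log q)/d\to0$.} This is Theorem \ref{thm:lsi} with $C=\pi^{-2}$.

\emph{Case 2: $(\log q)/d\to R\in(0,\infty)$.} Fix a small $\epsilon>0$, take $C,\kappa,\varphi$ from Lemma \ref{lem:dual}, and let $D(x)=\sum_j\varphi(x_j)$. Then $K^2=O(d)$, and $\mu(D>d(\kappa+\epsilon))\to0$ by the law of large numbers. Proposition \ref{prop:upper} applies with $L=\log q-d(\kappa+\epsilon)$, for which
\[
4L/C=d\bigl(2J(R)-4\epsilon/C+o(1)\bigr).
\]
Letting $\epsilon\to0$ gives the first inequality in \eqref{eq:law}. Lemma \ref{lem:basic}(2) with $\LS(\pi^{-2},0)$ gives $\int h_f^2\,d\mu=O(1/d)$, so Lemma \ref{lem:basic}(3) applies.

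For the lower bound, continuity of $J$ provides a random density with $\E\rho\equiv1$, $\E\Ent(\rho)>R$ and $\E I(\rho)\le J(R)+\epsilon$. Extend $\rho$ evenly and $2$-periodically, and convolve it with a Gaussian of small variance. This preserves $\E\rho\equiv1$, and by convexity it does not increase $I$. By Fatou's lemma it preserves $\E\Ent(\rho)>R$ if the variance is small enough. The periodic heat kernel is smooth and positive, so $\log\rho$ and its first two derivatives are now uniformly bounded. Lemma \ref{lem:prod} and the law of large numbers give (a) and (b), with a parameter whose square is at most $2d(J(R)+\epsilon)$. Apply Proposition \ref{prop:lower} and let $\epsilon\to0$.

\emph{Case 3: $R:=(\log q)/d\to\infty$.} Take $C,\varphi$ from Lemma \ref{lem:large} and $D(x)=\sum_j\varphi(x_j)$. Then $K=e^R\sqrt d$, so $CK^2=O(d)$. The last term of $\varphi$ is nonnegative and has integral $4e^{-R}$. By Markov's inequality, $\mu(D>d(R-\frac12+\epsilon))\to0$ for each fixed $\epsilon\in(0,\frac12)$. Proposition \ref{prop:upper} applies with $L=(\frac12-\epsilon)d$, for which
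\[
4L/C=(1-2\epsilon)\,4\pi ed\,q^{2/d}.
\]
Let $\epsilon\to0$. The first assertion of Lemma \ref{lem:large} and Lemma \ref{lem:basic}(2) give $\int h_f^2\,d\mu\le2e^2q^{-2/d}/d$, so Lemma \ref{lem:basic}(3) applies again.

For the lower bound, let $\omega$ be Lebesgue measure on $\R^d$. Let $\rho_u$ be the density of $N(u,v\,\mathrm{Id})$, where $v=e^{-2R-2\epsilon}/(2\pi e)$. Then $U=X+\sqrt vZ$ with $Z\sim\gamma$, and
\[
\log\rho_U(X)=\log q+\epsilon d+\tfrac12(d-|Z|^2).
\]
This gives (a). Put $\lambda_\epsilon=\sqrt{2d/v}=2e^\epsilon\sqrt{\pi ed}\,q^{1/d}$. Then $H=1/v=o(\lambda_\epsilon^2)$. Also $\Gamma/\lambda_\epsilon$ has the law of $|Z|/\sqrt d$, so $\E e^{s\Gamma/\lambda_\epsilon}\le e^{s+s^2/(2d)}$, and (b) holds. Apply Proposition \ref{prop:lower} and let $\epsilon\to0$ slowly. After the common term $-|x|^2/(2v)$ is removed, the scores are affine in $x$.

\emph{Asymptotics of $J$.} Let $R_n\to0$ or $R_n\to\infty$. By Case 2 we can choose $d_n\to\infty$ so fast that $q_n=\lceil e^{R_nd_n}\rceil\to\infty$ and $\eS^*(\mu,q_n)\sqrt{2d_nJ(R_n)}\to1$. Comparison with Case 1 gives $J(R_n)\sim2\pi^2R_n$ in the first situation. Comparison with Case 3 gives $J(R_n)\sim2\pi e^{1+2R_n}$ in the second.
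\end{proof}

\section{Proof of Theorem \ref{thm:simplex}}

Points near a junction of three classes contribute little to the class stability. We therefore start from the simplex classifier with $q-1$ classes and place the last class along its junctions.

\begin{proof}[Proof of Theorem \ref{thm:simplex}]
Let $s_k$ be the class stability of the simplex classifier with $k$ classes, and let $m=(1-\Phi)/\Phi'$. With $X$ standard Gaussian in $\R^k$, Example \ref{ex:simplex} gives
\[
\sqrt2\,s_k=\E(X_{(1)}-X_{(2)})=\int_\R k\Phi^{k-1}(1-\Phi)=\E\,m(X_{(1)}).
\]
Deleting a random one of $q$ coordinates removes the maximum with probability $1/q$. Hence, with $X\in\R^q$,
\begin{equation}\label{eq:gain}
s_{q-1}-s_q=\frac{\E[m(X_{(2)})-m(X_{(1)})]}{\sqrt2\,q}\ge\frac c{q(\log q)^{3/2}}
\end{equation}
for some $c>0$ and all large $q$. The inequality holds because $m$ is decreasing, $m'(x)\sim-x^{-2}$ as $x\to\infty$, and the limits in Example \ref{ex:simplex} apply.

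Now work in $\R^{q-1}$. Put $g=x_{(1)}-x_{(2)}$ and $G=2x_{(1)}-x_{(2)}-x_{(3)}$, so that $G\ge2g$. Choose $b>0$ with $\gamma(G\le b)=1/q$. Let $f=q$ on $\{G\le b\}$, and let $f=\arg\max_ix_i$ elsewhere. By symmetry, all $q$ classes have measure $1/q$. Up to ties, the class $i<q$ is the polyhedron given by $x_i\ge x_j$ and $2x_i-x_j-x_l>b$, for distinct $j,l\ne i$. On these classes, therefore,
\[
h_f=\min\bigl(g/\sqrt2,\ (G-b)/\sqrt6\bigr).
\]
If $G\ge8b$, then $G-b\ge\frac74g\ge\sqrt3g$, so $h_f=g/\sqrt2$. If $G<8b$, then $g/\sqrt2\le3b$. Thus
\begin{equation}\label{eq:loss}
\eS_\gamma(f)\ge s_{q-1}-3b\,\gamma(G\le8b).
\end{equation}

Condition on $X_{(3)}=z\ge0$. The excesses $y_1,y_2$ of the two largest coordinates over $z$, taken in random order, are independent. Their density is proportional to $\Phi'(z+y)$, which decreases on $y\ge0$. Also $G=2\max(y_1,y_2)-\min(y_1,y_2)$ is homogeneous of degree one. By scaling, the conditional probability of $\{G\le8b\}$ is at most $64$ times that of $\{G\le b\}$. Since $\Prob(X_{(3)}<0)\le q^22^{1-q}$, we get $\gamma(G\le8b)\le65/q$ for large $q$.

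The hazard rate of $y_1$ is at least $1/m(0)>1/2$, and $G\le b$ whenever $y_1,y_2\le b/2$. Therefore $1/q\ge\frac12(1-e^{-b/4})^2$ for large $q$, which gives $b=O(q^{-1/2})$. The loss in \eqref{eq:loss} is thus $O(q^{-3/2})$. For large $q$ it is smaller than the gain in \eqref{eq:gain}, and so $\eS_\gamma(f)>s_q$.
\end{proof}

\end{document}
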